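\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\dR}{{\mathbf R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tu}{\widetilde u}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\TV}{{\mathrm{TV}}}

\begin{document}

\title{The Optimal Approximation of the Nash Equilibrium Graph by Logit and Other Quantal Response Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite games with at least two players, each with at least two pure strategies,
and quantal responses that are continuous, translation invariant, and satisfy substitutability.
Over games whose strategic interaction is at most $R$, we give a formula for the optimal maximum-norm error
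with which the quantal response graph approximates the Nash graph.
When the error is below $1/2$, the formula is exact for symmetric responses and correct within a factor of $3$ for all others.
For logit equilibrium with parameter $n \to \infty$ and $R \geq 1$ it equals $(\ln(nR)+\kappa+o(1))/(2n)$,
where $\kappa$ depends only on the game form.
The approximation is not uniform over all games, but it becomes so if the logit parameter grows logarithmically with the payoffs.
\end{abstract}

\section{Introduction}

The structure theorem of Kohlberg and Mertens (1986, Theorem~1) parametrizes the graph of the Nash equilibrium correspondence by the space of payoff functions.
Ritzberger (1994, Proposition~2) approximated this graph by smooth manifolds.
Solan and Solan (2019) proved that the logit equilibria of McKelvey and Palfrey (1995) with a given parameter $n$ form a smooth manifold,
and stated in their Theorem~2.5 that suitable parametrizations of these manifolds converge to a parametrization of the Nash graph, uniformly over all games.
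That statement needs a restriction on the payoffs: as written, it fails for $2 \times 2$ games (Example~\ref{example} below).
On games with payoffs bounded by $R \geq 1$, their argument yields an error of $O(R \ln n/n)$.

In this note we determine the optimal error.
As long as it is below $1/2$, it equals $(\ln(nR)+\kappa+o(1))/(2n)$,
where $R \geq 1$ now bounds only the interaction between the players, and $\kappa$ is an explicit constant of the game form.
Thus the payoffs may be as large as $e^{o(n)}$, rather than $o(n/\ln n)$, and this range cannot be enlarged.
The estimate follows from a nonasymptotic formula that applies to every additive random utility model whose noise has a density.
For errors below $1/2$ the formula is exact if the noise is exchangeable, and correct within a factor of $3$ otherwise.

The reason to look for such approximations is that they allow one to use differential topology on a manifold of completely mixed profiles,
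as in Solan and Solan (2018).
We show that no completely mixed response function in our class gives an error below $1/2$ over the whole space of games.
We then recover the global conclusion: if the logit parameter is allowed to grow logarithmically with the payoffs,
one obtains smooth manifolds of completely mixed profiles that converge to the Nash graph uniformly over all games.
Logarithmic growth is necessary.

\section{The Model and Main Results}

Fix a set of players $I = \{1,\ldots,d\}$ and finite sets of pure strategies $(A_i)_{i \in I}$.
Throughout the note $d \geq 2$ and $k_i := |A_i|-1 \geq 1$ for every $i$.
Write $A = \times_{i \in I} A_i$ and $X = \times_{i \in I}\Delta(A_i)$.
We identify a game with its payoff function $u \in \dR^{A \times I}$,
and denote by $u_i(\cdot,x_{-i}) \in \dR^{A_i}$ the vector of expected payoffs of the pure strategies of player~$i$ against $x \in X$.
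The \emph{Nash graph} is
\[ M := \{ (u,x) \in \dR^{A \times I} \times X \colon x \hbox{ is a Nash equilibrium of } u\}. \]
Distances are measured in the maximum norm $\|\cdot\|$, and smooth means $C^\infty$.
We write $e_a$ for a unit vector and $\one$ for the vector of ones.

Let $U$ be the space of games in which $\sum_{a_{-i}} u_i(a_i,a_{-i}) = 0$ for all $i$ and $a_i$.
Every game has a unique decomposition $u_i(a) = \tu_i(a) + z_i(a_i)$ with $\tu \in U$ and $z_i \in \dR^{A_i}$,
which we write as $u = \langle \tu,z\rangle$.
Kohlberg and Mertens (1986, Theorem~1 and its proof) showed that
\begin{equation}
\label{equ:KM}
\varphi(u,x) := \bigl\langle \tu, (u_i(\cdot,x_{-i}) + x_i)_{i \in I} \bigr\rangle
\end{equation}
is a homeomorphism from $M$ onto $\dR^{A \times I}$.

\begin{definition}
The \emph{interaction} of a game $u$ is
\[ \rho(u) := \max_{i \in I,\ a,b \in A} \bigl| u_i(a_i,a_{-i}) - u_i(b_i,a_{-i}) - u_i(a_i,b_{-i}) + u_i(b_i,b_{-i}) \bigr|. \]
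\end{definition}

We have $\rho(u) \leq 4\|u\|$ and, by the Cauchy--Schwarz inequality,
\begin{equation}
\label{equ:rho}
\rho(u) = \rho(\tu) \leq 2\|\tu\|_2 \leq 1+\|\tu\|_2^2.
\end{equation}

\begin{definition}
A \emph{response function} on a finite set $B$ is a continuous function $q : \dR^B \to \Delta(B)$ such that
\begin{itemize}
\item[(Q1)] $q(v + c\one) = q(v)$ for every $v \in \dR^B$ and $c \in \dR$;
\item[(Q2)] $q_a(v)$ is nonincreasing in $v_b$ whenever $b \neq a$.
\end{itemize}
It is \emph{symmetric} if it commutes with the permutations of $B$.
Its \emph{tail} is the nonincreasing function
\[ \tau(g) := \max_{a \in B}\bigl(1-q_a(g e_a)\bigr), \ \ \ g \geq 0. \]
\end{definition}

For a discussion of such conditions see Goeree, Holt, and Palfrey (2005).
If $\zeta$ is a random vector with a density, then the probabilities that each coordinate of $v+\zeta$ is the largest form a response function,
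which is symmetric when $\zeta$ is exchangeable.
This is the model of McKelvey and Palfrey (1995).
The logit response function is $\sigma_a(v) := e^{v_a}/\sum_b e^{v_b}$.
For $n > 0$ we write $q^n(v) := q(nv)$. This is a response function with tail $g \mapsto \tau(ng)$.

\begin{definition}
Let $Q = (Q_i)_{i \in I}$, where $Q_i$ is a response function on $A_i$.
The \emph{quantal response graph} of $Q$ is
\[ M_Q := \{ (u,x) \in \dR^{A \times I} \times X \colon x_i = Q_i(u_i(\cdot,x_{-i})) \ \ \forall i \in I \}. \]
For a smooth function $\lambda : U \to (0,\infty)$,
the set $M_{Q,\lambda}$ is defined in the same way, with $Q_i^{\lambda(\tu)}$ in place of $Q_i$.
\end{definition}

We call $Q$ smooth, or symmetric, if every $Q_i$ is so.
When $Q$ is smooth these graphs are smooth submanifolds (see Step~1 in the proof of Lemma~\ref{lemma:chart}).
By a \emph{chart} of such a graph we mean a homeomorphism onto $\dR^{A \times I}$ that, like $\varphi$, preserves the component $\tu$,
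and that is a diffeomorphism when $Q$ is smooth.

No parametrization can approximate the Nash graph over the games with interaction at most $R$ with an error smaller than
\[ D_Q(R) := \sup\bigl\{ \mathrm{dist}\bigl((u,x),M_Q\bigr) \colon (u,x) \in M,\ \rho(u) \leq R \bigr\}. \]
Let $\tau_i$ be the tail of $Q_i$. For $g \in [0,\infty)^I$ and $R \geq 0$ set
\begin{align*}
p_i(g) &:= 1 - \prod_{j \neq i}\bigl(1-\tau_j(g_j)\bigr),\\
F_Q(g,R) &:= \max_{i \in I}\ \max\left\{ \tau_i(g_i),\ \frac{g_i + R\,p_i(g)}{2} \right\},\\
E_Q(R) &:= \min_{g \in [0,\infty)^I} F_Q(g,R).
\end{align*}
The minimum exists because $F_Q$ is continuous and $F_Q(g,R) \geq \|g\|/2$.
Our first result identifies $E_Q(R)$ as the error of the approximation.

\begin{theorem}
\label{theorem:1}
Let $Q$ be a profile of response functions and let $R \geq 0$.
\begin{itemize}
\item[(a)] For every $\eta > 0$ there is a chart $\psi$ of $M_Q$ such that
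\[ \|\varphi^{-1}(y) - \psi^{-1}(y)\| \leq E_Q(R) + \eta \ \ \hbox{ whenever } \rho(y) \leq R. \]
In particular, $D_Q(R) \leq E_Q(R)$.
\item[(b)] $D_Q(R) \geq \min\{E_Q(R)/3,\,1/2\}$. If $Q$ is symmetric, then
\[ D_Q(R) \geq \min\{E_Q(R),\,1/2\}. \]
\end{itemize}
\end{theorem}

Suppose that $Q$ is symmetric and $E_Q(R) \leq 1/2$, and consider the parts of $M$ and $M_Q$ that lie over $\{\rho \leq R\}$.
Since $\psi^{-1}\circ\varphi$ maps the first part onto the second,
$E_Q(R)$ is exactly the Hausdorff distance between them.
It is also the infimum, over all homeomorphisms between them, of the supremum of the displacement.

We turn to logit equilibrium. When every player uses $\sigma^n$ we write $M_n$, $D_n$, $F_n$, and $E_n$. Set
\begin{equation}
\label{equ:kappa}
\kappa := \min_{s \in (0,\infty)^I}\ \max_{i \in I}\Bigl( \ln\frac{k_i}{s_i} + \sum_{j \neq i} s_j \Bigr).
\end{equation}
We will see that $1 \leq \kappa \leq 1+\ln m$, where $m := \max_i \sum_{j \neq i}k_j$,
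and that $\kappa = 1+\ln m$ when all players have the same number of pure strategies.
In our second result one diffeomorphism serves all values of $R$.

\begin{theorem}
\label{theorem:2}
Let $n \geq e^{3\kappa}$.
\begin{itemize}
\item[(a)] For every $\eta > 0$ there is a diffeomorphism $\varphi_n : M_n \to \dR^{A \times I}$, preserving $\tu$, such that
\[ \|\varphi^{-1}(y) - \varphi_n^{-1}(y)\| \leq \frac{\ln\bigl(n \max\{1,\rho(y)\}\bigr) + \kappa}{2n} + \eta, \ \ \ \forall y \in \dR^{A \times I}. \]
\item[(b)] For every $R \geq 1$, with $\Lambda := \ln(nR)+\kappa$,
\[ \min\left\{ \Bigl(1-\frac{2\Lambda}{nR}\Bigr)\frac{\Lambda}{2n},\ \frac12 \right\} \leq D_n(R) \leq \frac{\Lambda}{2n}. \]
\end{itemize}
Consequently, for $R_n \geq 1$ we have $D_n(R_n) \to 0$ if and only if $\ln R_n = o(n)$.
\end{theorem}

The need for a restriction on the payoffs can be checked directly.

\begin{example}
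\label{example}
\rm
Two players choose between $0$ and $1$. Both receive $R>0$ if both choose $1$, and both receive $0$ otherwise.
The profile $(0,0)$ is a Nash equilibrium. Suppose that some $(u,x) \in M_n$ is within $\ep < 1/2$ of this point of $M$.
In the game $u$ Player~2 loses at most $2\ep$ by choosing $1$, so $x_2(1) \geq 1/(1+e^{2n\ep})$.
If $R > 2\ep(1+e^{2n\ep})$, then Player~1 strictly prefers $1$, so $x_1(1) > 1/2 > \ep$, a contradiction.
\end{example}

Hence Theorem~2.5 in Solan and Solan (2019) cannot hold over all of $\dR^{A \times I}$, whichever parametrizations are used.
Their Lemma~3.2 does control the strategies and the expected payoffs uniformly.
However, when the game is recovered from these data, the error in $x_{-i}$ is multiplied by $\tu_i$, which is unbounded.
Their result that $M_n$ is a smooth manifold is unaffected.

The last two results describe when an approximation over all games is possible.

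\begin{theorem}
\label{theorem:3}
Let $Q$ be a profile of response functions and let $n > 0$.
If there is $g_0 \geq 0$ such that $\tau_i(g_0) = 0$ for all $i$, then for every $\eta > 0$ the set $M_{Q^n}$ has a chart $\psi$ with
\[ \|\varphi^{-1}(y) - \psi^{-1}(y)\| \leq \frac{g_0}{2n}+\eta, \ \ \ \forall y \in \dR^{A \times I}. \]
Otherwise, and in particular if the responses are completely mixed, $D_{Q^n}(R) \geq 1/2$ for every sufficiently large $R$.
\end{theorem}

\begin{theorem}
\label{theorem:4}
(a) Let $n \geq e^{3\kappa}$ and $\lambda_n(\tu) := n\ln(e+\|\tu\|_2^2)$.
The set $M_{\sigma,\lambda_n}$ is a smooth manifold, all its strategy profiles are completely mixed,
and there is a diffeomorphism $\psi_n : M_{\sigma,\lambda_n} \to \dR^{A \times I}$ such that
\[ \|\varphi^{-1}(y) - \psi_n^{-1}(y)\| \leq \frac{\ln n + \kappa + 2}{2n}, \ \ \ \forall y \in \dR^{A \times I}. \]
(b) Let $0<\ep<1/2$, and suppose that every point of $M$ is within $\ep$ of some point of $M_{\sigma,\lambda}$.
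Then for every $R > 1$ there is a game $u$ with $\|u\| \leq R+\ep$ and $\lambda(\tu) > \ln(R-1)/(2\ep)$.
\end{theorem}

\section{Proofs}

Solan and Solan (2019) match a payoff vector $w$ and a best response $\xi$ to it
with the payoff vector $v$ and logit response $x$ that satisfy $v-w = \xi-x$.
This matching comes from~\eqref{equ:KM}, which for each player is the parametrization of a monotone graph due to Minty (1962);
see Bauschke, Wang, and Yao (2008) for nonlinear versions of that parametrization.
We will use instead the equation $v-w = f(\xi-x)$, where $f$ is bounded and steep.
The bound on $f$ limits the change in payoffs, and its steepness forces the strategies to agree up to the tail of the response function.

For probability distributions on a finite set write $\TV(x,x') := \sum_a (x_a-x'_a)_+$.
This quantity is symmetric in $x$ and $x'$, and is at least $\|x-x'\|$.
We start with two consequences of (Q1) and (Q2).

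\begin{lemma}
\label{lemma:q}
Let $q$ be a response function on $B$ with tail $\tau$, and let $v,v' \in \dR^B$.
\begin{itemize}
\item[(i)] If $a$ is a maximal coordinate of $v-v'$, then $q_a(v) \geq q_a(v')$.
\item[(ii)] If $g \geq 0$, $S \subseteq B \setminus\{a\}$, and $v_b \leq v_a-g$ for all $b \in S$, then $\sum_{b \in S}q_b(v) \leq \tau(g)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i) we may assume by (Q1) that $v_a = v'_a$ and $v \leq v'$, and the claim follows from (Q2).

In (ii) we may enlarge $S$ to $\{b \neq a \colon v_b \leq v_a-g\}$.
By (Q2), the function $\sum_{b \in S}q_b = 1-\sum_{b \notin S}q_b$ is nonincreasing in the coordinates outside $S$ and nondecreasing in those in $S$.
It therefore does not decrease when every coordinate $b \neq a$ is moved to $v_a-g$.
By (Q1), $\sum_{b \in S}q_b(v) \leq \sum_{b \in S}q_b(ge_a) \leq \tau(g)$.
\end{proof}

The next lemma extends Lemma~3.1 in Solan and Solan (2019), from which we take the use of diagonal dominance.

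\begin{lemma}
\label{lemma:match}
Let $q$ and $q'$ be response functions on $B$, and let $f : \dR \to \dR$ be smooth with a positive derivative. The equation
\begin{equation}
\label{equ:match}
v_a - w_a = f\bigl(q'_a(w) - q_a(v)\bigr), \ \ \ \forall a \in B,
\end{equation}
defines a bijection $w \mapsto v$ of $\dR^B$ that commutes with adding multiples of $\one$.
If $q$, $q'$, and $f$ depend on a Euclidean parameter and are jointly continuous (resp.\ smooth) in their argument and the parameter,
then so are the bijection and its inverse.
\end{lemma}

\begin{proof}
Exchanging $(v,q)$ with $(w,q')$ and replacing $f(s)$ by $-f(-s)$ leaves~\eqref{equ:match} unchanged.
It is therefore enough to solve for $v$ as a function of $w$.

\medskip
\noindent\textbf{Step 1:} \emph{There is a unique solution.}

The function $v \mapsto (w_a + f(q'_a(w)-q_a(v)))_{a \in B}$ maps $\dR^B$ continuously into the box $w+[f(-1),f(1)]^B$,
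so by Brouwer's Theorem it has a fixed point.
Suppose that $v$ and $v'$ are distinct solutions.
After exchanging them if necessary, a maximal coordinate $a$ of $v-v'$ satisfies $v_a > v'_a$.
Lemma~\ref{lemma:q}(i) gives $q_a(v) \geq q_a(v')$, and then~\eqref{equ:match} gives $v_a \leq v'_a$, a contradiction.
By (Q1), if $(v,w)$ is a solution, so is $(v+c\one,w+c\one)$.

\medskip
\noindent\textbf{Step 2:} \emph{Regularity.}

As a function of $w$ and the parameter, the solution is locally bounded and has a closed graph, so it is continuous.
In the smooth case, the derivative with respect to $v$ of the difference between the two sides of~\eqref{equ:match} is $\mathrm{Id}+PJ$,
where $P$ is diagonal with positive diagonal entries and $J$ is the Jacobian of $q$.
By (Q2) the off-diagonal entries of $J$ are nonpositive, and by (Q1) its rows sum to $0$.
Thus $\mathrm{Id}+PJ$ is strictly diagonally dominant, hence invertible, and the Implicit Function Theorem applies.
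\end{proof}

Taking $q$ constant, $q' = \sigma^N$, and $f(s)=s$, we see that $w \mapsto w+\sigma^N(w)$ is a diffeomorphism,
whose inverse is jointly smooth in its argument and $N>0$.

For $z \in \dR^B$ let $\alpha$ be the unique solution of $\sum_a(z_a-\alpha)_+ = 1$, and set
\[ \xi_a(z) := (z_a-\alpha)_+, \ \ \ \ h_a(z) := \min\{z_a,\alpha\}. \]
Then $h(z)+\xi(z) = z$, and $\xi(z)$ is a probability distribution supported on the maximal coordinates of $h(z)$.
These two properties determine the pair $(h(z),\xi(z))$. Hence, by~\eqref{equ:KM},
\begin{equation}
\label{equ:inverse}
(u,x) = \varphi^{-1}(\langle \tu,z\rangle) \ \ \Longrightarrow \ \ x_i = \xi(z_i) \hbox{ and } u_i(\cdot,x_{-i}) = h(z_i).
\end{equation}
Also, $h(z+c\one) = h(z)+c\one$ and $\xi(z+c\one) = \xi(z)$.

Given a response function $q$ on $B$ and numbers $g \geq 0$ and $\delta > 0$, define a function $T : \dR^B \to \dR^B$ as follows.
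Set $N := |B|^2/\delta^2$ and
\[ f(s) := (g/2+2\delta)\tanh(\beta s), \]
where $\beta > 0$ is determined by $f(\delta) = g/2+\delta$. Note that $\beta$ is a smooth function of $(g,\delta)$.
For $z \in \dR^B$ let $w$ solve $w+\sigma^N(w) = z$, and let $T(z)$ be the solution $v$ of~\eqref{equ:match} with $q' = \sigma^N$.
By Lemma~\ref{lemma:match}, $T$ is a homeomorphism that commutes with adding multiples of $\one$.

\begin{lemma}
\label{lemma:T}
Let $\tau$ be the tail of $q$. For every $z \in \dR^B$,
\[ \|T(z)-h(z)\| \leq g/2+3\delta, \ \ \ \ \TV\bigl(q(T(z)),\xi(z)\bigr) \leq \tau(g)+2|B|\delta. \]
\end{lemma}

\begin{proof}
Write $h = h(z)$, $\xi = \xi(z)$, $v = T(z)$, and $x = q(v)$, and let $w$ be as in the definition of $T$.

\medskip
\noindent\textbf{Step 1:} \emph{The vector $w-h = \xi-\sigma^N(w)$ has norm at most $\delta$.}

Suppose that $s := \sigma^N_b(w)-\xi_b > 0$ for some $b$.
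Then some $a$ satisfies $\xi_a > \sigma^N_a(w)$.
This $a$ is a maximal coordinate of $h$, so $w_a > h_a \geq h_b = w_b+s$. Therefore
\[ s \leq \sigma^N_b(w) \leq e^{N(w_b-w_a)} \leq e^{-Ns} \leq \frac{1}{Ns}, \]
which gives $s \leq \delta/|B|$. Summing over such $b$ we obtain $\TV(\sigma^N(w),\xi) \leq \delta$, as needed.
Since $|f| \leq g/2+2\delta$, the first inequality of the lemma follows.

\medskip
\noindent\textbf{Step 2:} \emph{The second inequality.}

If $\xi_a-x_a \leq 2\delta$ for all $a$, then $\TV(\xi,x) \leq 2|B|\delta$.
Otherwise fix $a$ with $\xi_a-x_a > 2\delta$. Then $a$ is a maximal coordinate of $h$.
By Step~1, $\sigma^N_a(w)-x_a > \delta$, and hence
\[ v_a \geq w_a+f(\delta) \geq h_a+g/2. \]
Let $S := \{b \colon x_b-\xi_b > 2\delta\}$, so that $a \notin S$. In the same way, every $b \in S$ satisfies
\[ v_b \leq w_b-f(\delta) \leq h_b-g/2 \leq v_a-g. \]
By Lemma~\ref{lemma:q}(ii), $\TV(x,\xi) \leq \sum_{b \in S}x_b+2|B|\delta \leq \tau(g)+2|B|\delta$.
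\end{proof}

All our upper bounds are obtained from the following lemma.

\begin{lemma}
\label{lemma:chart}
Let $Q$ be a profile of response functions, let $\lambda : U \to (0,\infty)$ be smooth,
let $g : U \to [0,\infty)^I$ be continuous, and let $\eta > 0$.
There is a chart $\psi$ of $M_{Q,\lambda}$ such that for every $y = \langle \tu,z\rangle$,
\[ \|\varphi^{-1}(y)-\psi^{-1}(y)\| \leq F_{Q^{\lambda(\tu)}}\bigl(g(\tu),\rho(\tu)\bigr)+\eta. \]
\end{lemma}

\begin{proof}

\noindent\textbf{Step 1:} \emph{Parametrizing $M_{Q,\lambda}$ by expected payoffs.}

Define
\[ \Gamma(\langle \tu,v\rangle) := \Bigl( \bigl\langle \tu,(v_i-\tu_i(\cdot,x'_{-i}))_{i \in I}\bigr\rangle,\ x' \Bigr),
\ \ \hbox{ where } x'_i := Q_i(\lambda(\tu)v_i). \]
This is a continuous bijection from $\dR^{A \times I}$ onto $M_{Q,\lambda}$,
whose inverse is the restriction of the polynomial function $(u,x) \mapsto \langle \tu,(u_i(\cdot,x_{-i}))_{i \in I}\rangle$.
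So $\Gamma$ is a homeomorphism.
If $Q$ is smooth, then $\Gamma$ is smooth and has a smooth left inverse, so it is a smooth embedding.

\medskip
\noindent\textbf{Step 2:} \emph{Matching the two graphs.}

Set $K := \sum_i|A_i| \geq 4$ and $\delta(\tu) := \eta/\bigl(8K(1+\|\tu\|_2^2)\bigr)$.
Choose smooth functions $\widehat g_i$ on $U$ with $g_i \leq \widehat g_i \leq g_i+\eta/2$.
Let $T_i$ be the function of Lemma~\ref{lemma:T} that corresponds to $Q_i^{\lambda(\tu)}$, $\widehat g_i(\tu)$, and $\delta(\tu)$.
By Lemma~\ref{lemma:match}, with $\tu$ as the parameter,
\[ \mathcal T(\langle \tu,z\rangle) := \bigl\langle \tu,(T_i(z_i))_{i \in I}\bigr\rangle \]
is a homeomorphism of $\dR^{A \times I}$, and a diffeomorphism if $Q$ is smooth.

Fix $y = \langle \tu,z\rangle$ and omit the argument $\tu$ from $\lambda$, $g$, $\widehat g$, $\delta$, and $\rho$.
Write $(u,x) := \varphi^{-1}(y)$ and $(u',x') := \Gamma(\mathcal T(y))$,
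and set $t_j := \tau_j(\lambda g_j)$ and $\pi_i := 1-\prod_{j \neq i}(1-t_j)$.
By~\eqref{equ:inverse}, Lemma~\ref{lemma:T}, and the monotonicity of $\tau_j$,
\begin{equation}
\label{equ:x}
\|x_j-x'_j\| \leq \TV(x_j,x'_j) \leq t_j+2|A_j|\delta \leq t_j+\eta.
\end{equation}
Couple $x_j$ with $x'_j$ so that they disagree with probability $\TV(x_j,x'_j)$, independently across players.
For the product distributions on $A_{-i}$ this gives
\begin{equation}
\label{equ:product}
\TV(x_{-i},x'_{-i}) \leq 1-\prod_{j \neq i}\bigl(1-\TV(x_j,x'_j)\bigr) \leq \pi_i+2K\delta.
\end{equation}
The last inequality holds because $1-\prod_j(1-s_j)$ is nondecreasing and $1$-Lipschitz in each variable on the unit cube.

By~\eqref{equ:inverse} and the definition of $\Gamma$, we have $u'_i(a)-u_i(a) = r_i(a_i)$, where
\[ r_i := \bigl(T_i(z_i)-h(z_i)\bigr)-\bigl(\tu_i(\cdot,x'_{-i})-\tu_i(\cdot,x_{-i})\bigr) \in \dR^{A_i}. \]
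For any $a_i,b_i \in A_i$, the values of the function $a_{-i} \mapsto \tu_i(a_i,a_{-i})-\tu_i(b_i,a_{-i})$ lie in an interval of length $\rho$.
Its expectations under $x_{-i}$ and $x'_{-i}$ thus differ by at most $\rho\,\TV(x_{-i},x'_{-i})$.
Using Lemma~\ref{lemma:T} and~\eqref{equ:product} we obtain
\begin{equation}
\label{equ:osc}
\max r_i-\min r_i \leq \widehat g_i+6\delta+\rho(\pi_i+2K\delta) \leq g_i+\rho\pi_i+\eta,
\end{equation}
since $6\delta \leq \eta/4$ and, by~\eqref{equ:rho}, $2K\delta\rho \leq \eta/4$.

\medskip
\noindent\textbf{Step 3:} \emph{Centering the payoffs.}

Let $W$ be the subspace of games in which the payoff of each player is constant.
Adding an element of $W$ to $y$ adds a multiple of $\one$ to each $z_j$, and does not change $\tu$, $x$, $x'$, or $r_i$.
Hence $(\max r_i+\min r_i)/2$ is a continuous function on the vector space $\dR^{A \times I}/W$.
Let $c_i$ be a smooth function on this space that is everywhere within $\eta/2$ of it, and regard $c_i$ as a function of $y$.
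The function
\[ H(y) := \bigl\langle \tu,(z_i-c_i(y)\one)_{i \in I}\bigr\rangle \]
is a diffeomorphism: because each $c_i$ is invariant under $W$, the inverse of $H$ is obtained by replacing $c_i$ with $-c_i$.

Define the chart $\psi$ by $\psi^{-1} := \Gamma\circ\mathcal T\circ H$.
Then $\psi^{-1}(y) = (u'',x')$, where $u''_i = u'_i-c_i(y)$. By~\eqref{equ:osc},
\[ \|u''_i-u_i\| = \|r_i-c_i(y)\one\| \leq \frac{g_i+\rho\pi_i}{2}+\eta. \]
Together with~\eqref{equ:x} this is the desired bound.
\end{proof}

The lower bounds use an extension of Example~\ref{example}. For $a^* \in A$ and $R \geq 0$ define
\[ u^*_i(a) := \begin{cases} R & \hbox{if } a_i \neq a^*_i \hbox{ and } a_{-i} \neq a^*_{-i},\\ 0 & \hbox{otherwise.}\end{cases} \]
Then $\rho(u^*) = \|u^*\| = R$ and $(u^*,a^*) \in M$.

\begin{lemma}
\label{lemma:lower}
Suppose that $(u,x) \in M_Q$ is within $\ep < 1/2$ of $(u^*,a^*)$.
\begin{itemize}
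\item[(i)] If $Q$ is symmetric, then $E_Q(R) \leq \ep$.
\item[(ii)] If, for every $i$, the strategy $a^*_i$ attains the maximum in the definition of $\tau_i(2\ep)$, then $E_Q(R) \leq 3\ep$.
\end{itemize}
\end{lemma}

\begin{proof}
Set $t_i := 1-x_i(a^*_i) \leq \ep$, $\pi_i := 1-\prod_{j \neq i}(1-t_j)$, $v_i := u_i(\cdot,x_{-i})$, and
\[ \gamma_i := \max_{b \neq a^*_i}\bigl(v_i(a^*_i)-v_i(b)\bigr). \]
Since $\|u-u^*\| \leq \ep$, we have $v_i(a^*_i) \leq \ep$ and $v_i(b) \geq R\pi_i-\ep$ for $b \neq a^*_i$. Thus
\begin{equation}
\label{equ:low1}
\gamma_i+R\pi_i \leq 2\ep.
\end{equation}
The function $\chi_i(s) := 1-Q_{i,a^*_i}(se_{a^*_i})$ is nonincreasing on $\dR$.
As $a^*_i$ is a maximal coordinate of $\gamma_ie_{a^*_i}-v_i$, Lemma~\ref{lemma:q}(i) gives
\begin{equation}
\label{equ:low2}
\chi_i(\gamma_i) \leq t_i \leq \ep.
\end{equation}

(i) By symmetry $\chi_i(0) = 1-1/|A_i| \geq 1/2$, so~\eqref{equ:low2} forces $\gamma_i > 0$.
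By symmetry again, $\tau_i(\gamma_i) = \chi_i(\gamma_i) \leq t_i$ for all $i$, and hence $p_i(\gamma) \leq \pi_i$.
Now~\eqref{equ:low1} and~\eqref{equ:low2} imply that $F_Q(\gamma,R) \leq \ep$.

(ii) By~\eqref{equ:low1}, $\gamma_i \leq 2\ep$, so $\tau_i(2\ep) = \chi_i(2\ep) \leq t_i \leq \ep$.
If $\gamma_i \leq -2\ep$, then Lemma~\ref{lemma:q}(ii) with $S = \{a^*_i\}$ gives $x_i(a^*_i) \leq \tau_i(2\ep) \leq \ep$,
whereas $x_i(a^*_i) \geq 1-\ep > \ep$.
Therefore $\gamma_i > -2\ep$, and~\eqref{equ:low1} yields $R\pi_i \leq 4\ep$.
For $g = (2\ep,\ldots,2\ep)$ we have $p_i(g) \leq \pi_i$, and so $F_Q(g,R) \leq 3\ep$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:1}]
For (a), apply Lemma~\ref{lemma:chart} with $\lambda \equiv 1$ and with $g$ constant and equal to a minimizer of $F_Q(\cdot,R)$,
and note that $F_Q$ is nondecreasing in its second argument.

For (b) we may assume that $D_Q(R) < 1/2$. Let $D_Q(R) < \ep < 1/2$, and choose $a^*$ as in Lemma~\ref{lemma:lower}(ii).
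Some point of $M_Q$ is within $\ep$ of $(u^*,a^*)$.
Hence $E_Q(R) \leq 3\ep$, and $E_Q(R) \leq \ep$ if $Q$ is symmetric. Let $\ep$ decrease to $D_Q(R)$.
\end{proof}

We next evaluate the formula for the logit response $\sigma^n$, whose tail for player~$i$ is $k_i/(k_i+e^{ng})$.
We first verify the properties of $\kappa$.
Let $G(s)$ be the maximum in~\eqref{equ:kappa}, let $s_j$ be the largest coordinate of $s$, and take $i \neq j$. Then
\[ G(s) \geq \ln(k_i/s_i)+s_j \geq s_j-\ln s_j \geq \max\{1,s_j/2\}. \]
Moreover, $G(s) \to \infty$ when a coordinate of $s$ tends to $0$.
So the minimum is attained at some point $s^*$, and
\begin{equation}
\label{equ:s}
\kappa \geq 1, \ \ \ \ s^*_i \leq 2\kappa \ \ \forall i \in I.
\end{equation}
The choice $s_i = k_i/m$ shows that $\kappa \leq 1+\ln m$.
If $k_i = k$ for all $i$, then averaging over $i$ gives
\[ G(s) \geq \frac1d\sum_{i \in I}\Bigl(\ln\frac{k}{s_i}+(d-1)s_i\Bigr) \geq 1+\ln\bigl((d-1)k\bigr) = 1+\ln m. \]

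\begin{lemma}
\label{lemma:logit}
Let $n \geq e^{3\kappa}$, $R \geq 1$, and $\Lambda := \ln(nR)+\kappa$.
The vector $g^{n,R}$ given by $g^{n,R}_i := \frac1n\ln(nRk_i/s^*_i)$ is nonnegative, $\Lambda/(nR) < 1/4$, and
\[ \Bigl(1-\frac{2\Lambda}{nR}\Bigr)\frac{\Lambda}{2n} \leq E_n(R) \leq F_n(g^{n,R},R) \leq \frac{\Lambda}{2n}. \]
\end{lemma}

\begin{proof}
By~\eqref{equ:s}, $nR \geq e^{3\kappa} \geq s^*_i$, so $g^{n,R} \geq 0$.
Also $4 \leq 4\kappa \leq \Lambda \leq \frac43\ln(nR)$ and $nR \geq e^3$, so $\theta := \Lambda/(nR) \leq 4/e^3 < 1/4$.

\medskip
\noindent\textbf{Step 1:} \emph{The upper bound.}

At $g = g^{n,R}$ the tail of player~$i$ is at most $k_ie^{-ng_i} = s^*_i/(nR) \leq 2\kappa/n \leq \Lambda/(2n)$.
Since $p_i(g)$ is at most the sum of the tails of the other players,
\[ ng_i+nR\,p_i(g) \leq \ln(nR)+\ln\frac{k_i}{s^*_i}+\sum_{j \neq i}s^*_j \leq \Lambda. \]

\noindent\textbf{Step 2:} \emph{The lower bound.}

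Let $g$ minimize $F_n(\cdot,R)$, and write $t_i := k_i/(k_i+e^{ng_i})$ and $p_i := p_i(g)$.
By Step~1, $t_j \leq p_i \leq 2E_n(R)/R \leq \theta$ whenever $i \neq j$.
Since $-\ln(1-t) \leq t+t^2$ on $[0,1/2]$,
\[ ng_i = \ln\frac{k_i(1-t_i)}{t_i} \geq \ln\frac{k_i}{t_i}-2\theta, \ \ \ \ \sum_{j \neq i}t_j \leq -\ln(1-p_i) \leq p_i+\theta^2. \]
Setting $s_i := nRt_i$, we conclude that
\[ 2nE_n(R) \geq \max_{i \in I}(ng_i+nRp_i) \geq \ln(nR)+G(s)-2\theta-nR\theta^2. \]
The right-hand side is at least $\Lambda-(2+\Lambda)\theta \geq (1-2\theta)\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:2}]
Set $\rho_1 := \max\{1,\rho\}$.
Part (a) follows from Lemma~\ref{lemma:logit} and from Lemma~\ref{lemma:chart} with $Q_i = \sigma$, $\lambda \equiv n$,
and the continuous function $g(\tu) := g^{n,\rho_1(\tu)}$.
Part (b) follows from Lemma~\ref{lemma:logit} and Theorem~\ref{theorem:1}, because the logit response is symmetric.
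The last assertion holds since $1-2\Lambda/(nR) > 1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:3}]
In the first case apply Lemma~\ref{lemma:chart} with $\lambda \equiv n$ and $g_i \equiv g_0/n$, for which $F_{Q^n}(g,R) = g_0/(2n)$ for every $R$.

In the second case, since the tails are nonincreasing, some $\tau_j$ is everywhere positive.
If $g_j \geq 3$, then $F_{Q^n}(g,R) \geq 3/2$.
If $g_j < 3$, then the term of any player $i \neq j$ gives $F_{Q^n}(g,R) \geq R\tau_j(3n)/2$.
Hence $E_{Q^n}(R) \geq 3/2$ for $R \geq 3/\tau_j(3n)$, and Theorem~\ref{theorem:1}(b) gives $D_{Q^n}(R) \geq 1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:4}]
(a) Logit responses are smooth and completely mixed.
Apply Lemma~\ref{lemma:chart} with $Q_i = \sigma$, $\lambda = \lambda_n$, $g(\tu) := g^{\lambda_n(\tu),\rho_1(\tu)}$, and $\eta = 1/(2n)$.
Write $\ell := \ln(e+\|\tu\|_2^2) \geq 1$, so that $\lambda_n(\tu) = n\ell \geq e^{3\kappa}$.
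By~\eqref{equ:rho}, $\ln\rho_1(\tu) \leq \ell$.
By Lemma~\ref{lemma:logit} and the inequality $\ln\ell \leq \ell-1$, the error is at most
\[ \frac{\ln n+\ln\ell+\ell+\kappa}{2n\ell}+\frac{1}{2n} \leq \frac{\ln n+\kappa-1}{2n\ell}+\frac{3}{2n} \leq \frac{\ln n+\kappa+2}{2n}. \]

(b) Let $(u,x) \in M_{\sigma,\lambda}$ be within $\ep$ of $(u^*,a^*)$, and set $n := \lambda(\tu)$.
Then $\|u\| \leq R+\ep$ and $(u,x) \in M_n$.
By Lemma~\ref{lemma:lower}(i) there is $g$ with $F_n(g,R) \leq \ep$. In particular $g_1 \leq 2\ep$, and
\[ \frac{R}{1+e^{2n\ep}} \leq \frac{Rk_1}{k_1+e^{ng_1}} \leq R\,p_2(g) \leq 2\ep < 1. \]
Thus $e^{2n\ep} > R-1$, as claimed.
\end{proof}

\end{document}
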